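\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}
\usepackage[ruled]{algorithm2e}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\cone}{\langle\Gamma\rangle}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}
\title{A Dichotomy for Verifying the Nucleolus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The nucleolus is a standard rule for sharing the payoff of a cooperative game, and the Kohlberg criterion tells whether a proposed solution is the nucleolus. Even in its simplified form, the criterion searches through exponentially many coalitions, and the games in which this can be avoided have been found one class at a time. We settle the question for all classes that are closed under adding games and merging players. For sums of games from any fixed finite set, verifying the prenucleolus is $\Delta_2^p$-complete unless the games are all convex or are all PS games, whose prenucleolus is the Shapley value. In these two cases it can be computed in polynomial time. The same boundary governs finding a point in the least core. We also give the complete classification for the nucleolus, and show that the hard cases remain hard to approximate.
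\end{abstract}

\section{Introduction}

Players who cooperate often take part in many small ventures at once. A firm, for example, may supply one input to one project and several inputs to another, and the profits of all the projects have to be shared in a single agreement. When a division is proposed as the most stable one, the players would like to check this claim. This paper asks for which kinds of ventures they can do so efficiently.

Formally, a \emph{game} on a set $N$ of $n$ players is a function $v:2^N\to\mathbb{Q}$ with $v(\emptyset)=0$. For a payoff vector $\bx$ and a \emph{coalition} $S\subseteq N$, write $\bx(S)=\sum_{i\in S}x_i$, and let $d(S,\bx)=v(S)-\bx(S)$ be the \emph{excess} of $S$. The vector is \emph{efficient} if $\bx(N)=v(N)$, and is an \emph{imputation} if also $x_i\ge v(\{i\})$ for all $i$. The \emph{core} consists of the efficient vectors with no positive excess. The \emph{least core} consists of the efficient vectors that minimize the largest excess of a \emph{proper} coalition, i.e., one other than $\emptyset$ and $N$.

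The \emph{nucleolus} of Schmeidler~\cite{Sch69} is the unique imputation that lexicographically minimizes the list of all excesses, sorted from the largest down. It exists whenever there is an imputation. Minimizing over all efficient vectors gives the \emph{prenucleolus}. The two agree whenever the prenucleolus is an imputation, and in particular when the core is non-empty.

Polynomial-time algorithms for the nucleolus are known for assignment games~\cite{SR94}, convex games~\cite{FKK01,MSS25}, matching games~\cite{KPT20}, games with suitable dynamic programs~\cite{KT20} and simple flow games with public arcs~\cite{LXF26}, among others. The problem is NP-hard for spanning tree games~\cite{FKK98}, weighted voting games~\cite{EGGW09} and flow games with general capacities~\cite{DFS09}. The closest work to ours is that of Greco et al.~\cite{GMPS14}. They place the problem at the level of $\Delta_2^p=\mathrm{P}^{\mathrm{NP}}$ for every polynomial-time characteristic function, and prove that this bound is attained by graph games. Their hardness result depends on individual rationality, since Deng and Papadimitriou~\cite{DP94} give a closed formula for the prenucleolus of a graph game. Kar et al.~\cite{KMM09} extend this formula to the PS games defined below.

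One may hope that verifying a candidate is easier than finding it. Kohlberg~\cite{Koh71} characterizes the nucleolus by a sequence of balancedness conditions. Nguyen~\cite{Ngu16} (see also Benedek et al.~\cite{BFN21}) reduces this sequence to $n-1$ tests and the stored coalitions to $n(n-1)$. Each test still needs the coalitions of largest excess outside a linear span, and Nguyen points to structured games as the place where these may be found efficiently. This leaves open which structures allow efficient verification, by this or any other method.

We answer the question in the form of a dichotomy, as Schaefer~\cite{Sch78} does for satisfiability and Cohen et al.~\cite{CCJK06} do for optimizing sums of functions of Boolean variables. Those results concern the search for a largest excess, and they do not decide our question. In graph games, for instance, this search is NP-hard while the prenucleolus is trivial. The difficulty is that the payoffs act as prices which the game chooses for itself, and these prices may hide any hard instance that we build into it.

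Our main contributions are as follows:
\begin{itemize}
\item We classify, for every finite set $\Gamma$ of games, the complexity of verifying the nucleolus and the prenucleolus of sums of games from $\Gamma$ (Theorem~\ref{thm:main}). Either the games are convex, or the solution is given by one of two linear formulas, or verification is $\Delta_2^p$-complete. Thus verification takes polynomial time only when computation does.
\item We deduce in Section~\ref{sec:complete} that adding any one non-convex game to the convex games makes their sums $\Delta_2^p$-hard to verify. This covers exact games, linear production games and coalitional skill games.
\item We show in Section~\ref{sec:lc} that finding any point of the least core has the same boundary as the prenucleolus.
\item For games with non-empty cores, we give in Section~\ref{sec:distinct} the classification when no player may take two roles in one venture.
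\end{itemize}

\section{The Kohlberg criterion and sums of small games}

When verifying the prenucleolus at an efficient $\bx$, call $\by\ne\bzero$ \emph{admissible} if $\by(N)=0$. When verifying the nucleolus at an imputation $\bx$, require in addition that $y_i\ge0$ whenever $x_i=v(\{i\})$.

\begin{theorem}[Kohlberg~\cite{Koh71}; see~\cite{PS07} for the prenucleolus]\label{thm:K}
The vector $\bx$ is the (pre)nucleolus if and only if the following holds for all $\alpha\in\mathbb{R}$ and all admissible $\by$: if $\by(S)\ge0$ for all $S$ with $d(S,\bx)\ge\alpha$, then $\by(S)=0$ for all such $S$.
\end{theorem}

We use the criterion through the quantity $E_{\bx}(\by)=\max\{d(S,\bx):\by(S)>0\}$.

\begin{lemma}\label{lem:K}
The vector $\bx$ is the (pre)nucleolus if and only if $E_{\bx}(-\by)\ge E_{\bx}(\by)$ for all admissible $\by$. If $v$ and $\bx$ are invariant under a group of permutations of $N$, it suffices to check invariant $\by$.
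\end{lemma}
\begin{proof}
A pair $(\alpha,\by)$ violates Theorem~\ref{thm:K} exactly when $E_{\bx}(\by)\ge\alpha>E_{\bx}(-\by)$. This proves the first claim. For the second, suppose that the (pre)nucleolus $\bnu$ differs from $\bx$. By uniqueness $\bnu$ is invariant, and so is $\by=\bnu-\bx$. Moreover, $\by$ is admissible at $\bx$ and $-\by$ is admissible at $\bnu$. Since $d(S,\bx)=d(S,\bnu)+\by(S)$, we obtain $E_{\bx}(\by)>E_{\bnu}(\by)\ge E_{\bnu}(-\by)>E_{\bx}(-\by)$. \qed
\end{proof}

We now describe the games to be classified. Let $f$ be a game on a set $R$, whose elements we call \emph{roles}, and let $\pi:R\to N$ be any map. The \emph{placement} of $f$ by $\pi$ is the game $f^\pi(S)=f(\pi^{-1}(S))$. Placing a game amounts to renaming players, merging players and adding null players.

\begin{definition}
Let $\Gamma$ be a fixed finite set of games. A \emph{$\Gamma$-game} is a sum $\sum_j\omega_jf_j^{\pi_j}$ with $f_j\in\Gamma$ and rational $\omega_j\ge0$. It is given by listing $N$ and the triples $(\omega_j,f_j,\pi_j)$, with numbers written in binary.
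\end{definition}

These are the multi-issue games of Conitzer and Sandholm~\cite{CS04} with the issues taken from $\Gamma$. They are also the instances of a valued constraint language in the sense of~\cite{CCJK06}.

A game $f$ is \emph{convex} if $f(A)+f(B)\le f(A\cup B)+f(A\cap B)$ for all $A,B$. It is a \emph{PS game} if $A\mapsto f(A)+f(R)-f(R\setminus A)$ is additive. Equivalently, the marginal contributions of a role $i$ to $A$ and to $R\setminus(A\cup\{i\})$ have a sum that is independent of $A$, which is the definition in~\cite{KMM09}. The classification uses four conditions on $\Gamma$:
\begin{description}
\item[(C)] Every $f\in\Gamma$ is convex.
\item[(P)] Every $f\in\Gamma$ is a PS game.
\item[(P$^+$)] Every $f\in\Gamma$ is a PS game with a non-empty core.
\item[(I)] Every $f\in\Gamma$ has $f(R)\le\sum_{A\in\mathcal A}f(A)$ for every partition $\mathcal A$ of $R$.
\end{description}

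We identify a coalition with its incidence vector $(z_i)_{i\in N}$ and a game with a multilinear polynomial in the $z_i$. A game is \emph{zero-normalized} if it has no linear terms. We call $z_1z_2$ the \emph{positive edge} and $-z_1z_2$ the \emph{negative edge}, and we write
\[
\cut(i,j)=z_i+z_j-2z_iz_j,\qquad \maj=z_1z_2+z_1z_3+z_2z_3-2z_1z_2z_3 .
\]

\begin{example}\label{ex}
A three-player game is a PS game exactly when it has no cubic term. The unanimity game $z_1z_2z_3$ satisfies only (C), the graph game $2z_1z_2-z_1z_3$ satisfies only (P), and $-\maj$ satisfies only (I). The majority game $\maj$ and the glove game $z_1(z_2+z_3-z_2z_3)$ satisfy none of the conditions.
\end{example}

Two symmetries will be useful. Adding an additive game translates all our solutions by the corresponding vector. Replacing $v$ by $v^*(S)=v(N\setminus S)-v(N)$ negates the prenucleolus and the least core, because the excess of $S$ at $-\bx$ in $v^*$ equals that of $N\setminus S$ at $\bx$ in $v$. The operation $*$ commutes with sums and placements. If $v$ is \emph{constant-sum}, i.e., $v(S)+v(N\setminus S)=v(N)$ for all $S$, then $v^*=-v$.

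\section{The dichotomy}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite set of games.
\begin{itemize}
\item[(a)] If $\Gamma$ satisfies (C) or (P), the prenucleolus of a $\Gamma$-game can be computed in polynomial time. Otherwise, deciding whether a given vector is the prenucleolus is $\Delta_2^p$-complete.
\item[(b)] If $\Gamma$ satisfies (C), (P$^+$) or (I), the nucleolus of a $\Gamma$-game can be computed, or found not to exist, in polynomial time. Otherwise, deciding whether a given vector is the nucleolus is $\Delta_2^p$-complete.
\item[(c)] In each hard case, computing the solution is $\mathrm{FP}^{\mathrm{NP}}$-complete. For some $\varepsilon>0$ depending only on $\Gamma$, it is NP-hard to approximate all its coordinates within $\varepsilon\max_S|v(S)|$. Under the exponential time hypothesis, it cannot be verified in time $2^{o(n)}$ times a polynomial in the input length.
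\end{itemize}
\end{theorem}

Hardness is proved by three constructions. Each uses the early levels of the Kohlberg criterion to fix all payoffs at values that we can compute, except for one transfer. That transfer is then determined by the difference of two hard maxima. Comparing the best coalitions of two distinguished players is an idea used by Greco et al.~\cite{GMPS11,GMPS14} for graph games. The work here lies in fixing the other payoffs with whatever games $\Gamma$ happens to provide.

\subsection{Verifying in polynomial time}

Algorithm~\ref{alg} handles the easy cases of part (b). It collects known results, and it accesses the game only by evaluating $v$.

\begin{algorithm}[!h]
\textbf{Input}: A $\Gamma$-game $v$, where $\Gamma$ satisfies (C), (P$^+$) or (I), and a vector $\bx$\;
\uIf{(C) holds}{\textbf{1}. Compute the nucleolus $\bnu$ by the algorithm of~\cite{FKK01}\;}
\uElseIf{(P$^+$) holds}{\textbf{2}. Set $\nu_i=\frac12\bigl(v(\{i\})+v(N)-v(N\setminus\{i\})\bigr)$ for all $i$\;}
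\Else{\textbf{3}. Set $\nu_i=v(\{i\})$ for all $i$\;}
\textbf{4}. Accept if and only if $\bx=\bnu$ and $\bx(N)=v(N)$.
\caption{Verifying the nucleolus in the tractable cases.}\label{alg}
\end{algorithm}

\begin{lemma}\label{lem:easy}
Algorithm~\ref{alg} is correct and runs in polynomial time. The prenucleolus is given by step 1 under (C) and by step 2 under (P).
\end{lemma}
\begin{proof}
Sums and placements preserve each of the four conditions. A convex game has a non-empty core, and its nucleolus can be computed in polynomial time from evaluations of $v$~\cite{FKK01}. In a PS game, the vector of step 2 is efficient and
\begin{equation}\label{eq:ps}
d(S,\bnu)=\tfrac12\bigl(v(S)+v(N\setminus S)-v(N)\bigr)=d(N\setminus S,\bnu).
\end{equation}
It is therefore the prenucleolus by Lemma~\ref{lem:K}, as shown in~\cite{KMM09}, and under (P$^+$) it is also the nucleolus. Under (I) we have $\sum_iv(\{i\})\ge v(N)$, so the vector of step 3 is the only possible imputation. \qed
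\end{proof}

\subsection{Reducing to a few small games}

Let $\cone$ be the set of games that are the sum of a $\Gamma$-game and an additive game. It is closed under non-negative rational combinations and placements. The \emph{weight} of such a sum is $\sum_j\omega_j$ plus the $\ell_1$-norm of its additive part. All constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\Gamma$.

\begin{lemma}\label{lem:small}
The following results hold:
\begin{itemize}
\item[(a)] If (C) fails, $\cone$ contains a four-player game $g_1$ such that $g_1(z_1,z_2,1,0)+z_1z_2$ is affine.
\item[(b)] If (P) fails, $\cone$ contains a game $g_2=\theta z_1z_2z_3+\alpha_1z_1z_2+\alpha_2z_1z_3+\alpha_3z_2z_3$ with $\theta\ne0$.
\item[(c)] If (I) fails, $\cone$ contains a zero-normalized game $u$ whose grand coalition has value $1$, and a zero-normalized three-player game $g_3$ with $g_3(z_1,z_2,0)=z_1z_2$.
\item[(d)] If $f(R)-f(A)-f(R\setminus A)$ is positive (negative) for some $f\in\Gamma$ and $A\subseteq R$, then $\cone$ contains the positive (negative) edge.
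\item[(e)] Suppose that $\cone$ contains neither edge. If (P) fails, it contains $\maj$ or $-\maj$. If (I) fails, it contains $\maj$.
\end{itemize}
\end{lemma}
\begin{proof}
In (a)--(d) we partition the roles of some $f\in\Gamma$, give each part to one player, remove the linear terms and multiply by a positive number. Parts may be empty.

(a) If $A,B$ violate convexity, take $A\setminus B$, $B\setminus A$, $A\cap B$ and the rest.

(b) Let $\phi(A)=f(A)+f(R)-f(R\setminus A)$. There are disjoint $A,B$ with $\phi(A)+\phi(B)-\phi(A\cup B)\ne0$. This number is the cubic coefficient for the parts $A$, $B$ and the rest.

(c) A partition violating (I) gives $u$. Such an $f$ is not subadditive, so $f(A\cup B)>f(A)+f(B)$ for some disjoint $A,B$. The parts $A$, $B$ and the rest give $g_3$.

(d) Take $A$ and $R\setminus A$.

(e) By (d), every game in $\Gamma$, and hence in $\cone$, is constant-sum. A zero-normalized constant-sum game on three players is a multiple of $\maj$. Apply this to $g_2$ and $g_3$. \qed
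\end{proof}

All the reductions start from a rational quadratic form $Q(\sigma)=\sum_{i<j}J_{ij}\sigma_i\sigma_j$ on $\{-1,1\}^m$, where $m\ge3$ and $J_{ji}=J_{ij}$. Put
\[
M_\pm=\max\{Q(\sigma):\sigma_1\sigma_2=\pm1\},\qquad D=M_+-M_-,
\]
and let $h_i=1+\sum_{j\ne i}|J_{ij}|$ and $\norm{Q}=\sum_ih_i$. A quantity is \emph{known} if it can be computed from $Q$ in polynomial time.

\begin{definition}
An \emph{encoding} for the (pre)nucleolus is a polynomial-time procedure that maps $Q$ to a game $w\in\cone$ and vectors $\bp,\bp'$ such that $w$ has $O(m)$ players and weight $O(\norm Q)$, $\norm{\bp'}_\infty=\Omega(1)$, and the (pre)nucleolus of $w$ is $\bp+D\bp'$.
\end{definition}

\begin{lemma}\label{lem:enc}
If $\Gamma$ has an encoding for the (pre)nucleolus, then all the completeness and hardness claims of Theorem~\ref{thm:main} hold for that solution.
\end{lemma}

The proof uses standard reductions and is given in Appendix~A.

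The next two constructions share some notation. Let $P_\pm$ be the polynomial obtained from $Q$ by setting $\sigma_1=1$, $\sigma_2=\pm1$ and $\sigma_i=2z_i-1$ for $i\ge3$. Since $Q(\sigma)=Q(-\sigma)$, we have $\max P_\pm=M_\pm$. The coefficients of the monomials containing $z_i$ have total absolute value $O(h_i)$. There will be two distinguished players $a$ and $b$. A coalition has \emph{type} $+$ if it contains $a$ but not $b$, and \emph{type} $-$ if it contains $b$ but not $a$.

\subsection{Fixing the payoffs with positive edges}\label{sec:pos}

With positive edges we can tie every player so strongly to $a$ and $b$ that her payoff is decided by her singleton and its complement.

\begin{proposition}\label{prop:pos}
If $\cone$ contains the positive edge and both (C) and (P) fail, then $\Gamma$ has an encoding for the nucleolus and for the prenucleolus.
\end{proposition}
\begin{proof}
Let $N=\{a,b\}\cup I$, where $I=I_+\cup I_-$ consists of two disjoint copies of $\{3,\dots,m\}$. Write $P_s$ in the variables of $I_s$, for $s\in\{+,-\}$.

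Call a game $F$ \emph{calibrated} if $F(N)=0$ and $F(\{i\})=F(N\setminus\{i\})$ for all $i\ne b$. Any game can be calibrated by subtracting
\[
\sum_{i\ne b}\tfrac12\bigl(F(\{i\})+F(N)-F(N\setminus\{i\})\bigr)z_i
\]
and then a multiple of $z_b$. This keeps null players in $I$ null. Sums of calibrated games are calibrated, and each $-\cut(i,j)$ is a calibrated member of $\cone$.

\emph{Linear terms.} For $i\in I$, calibrate $g_2(z_i,z_a,z_b)$. On coalitions of types $+$ and $-$, the coefficients of $z_i$ become $\alpha_1-\frac12(\theta+\alpha_1+\alpha_2)$ and $\alpha_2-\frac12(\theta+\alpha_1+\alpha_2)$. Their sum is $-\theta$. For $-\cut(i,a)$ and $-\cut(i,b)$ the corresponding pairs are $(1,-1)$ and $(-1,1)$. Hence every pair with
\begin{equation}\label{eq:half}
\theta(\beta_++\beta_-)\le0
\end{equation}
occurs as the pair of coefficients of $z_i$ in a calibrated game in $\cone$ that involves only $i,a,b$ and has weight $O(|\beta_+|+|\beta_-|)$.

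\emph{Quadratic terms.} Form $L_s$ by adding one game for each monomial $cz_iz_j$ of $P_s$. If $c>0$, add $-\frac c2\cut(i,j)$. If $c<0$, add $|c|$ times the calibrated version of $g_1(z_i,z_j,z_a,z_b)$, with $a$ and $b$ exchanged when $s=-$. On type $s$, the difference $P_s-L_s$ is affine. Choose a constant $C$ such that changing $z_i$, $i\in I_s$, changes $P_s$ and $L_s$ by at most $Ch_i$ each.

For each $i\in I_s$, let $\beta_s$ be the coefficient of $z_i$ in that affine function, and set $\beta_{-s}=-3Ch_i\operatorname{sign}\theta$. As $|\beta_s|\le2Ch_i$, condition~\eqref{eq:half} holds. Add the corresponding games to $L_++L_-$ and call the result $L$. On type $s$, the terms belonging to $I_s$ now equal $P_s$ plus a known constant. In the terms belonging to $I_{-s}$, the coefficients of size $3Ch_i$ dominate. These terms are therefore maximized by setting all their variables to $1$ if $\theta<0$, and to $0$ if $\theta>0$. Thus the maximum of $L$ on type $s$ is $M_s$ plus a known number.

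\emph{The game.} Take known bounds $1\le\lambda_i=O(h_i)$ on the change in $L$ caused by changing $z_i$, and a known bound $\Lambda=O(\norm Q)$ on $|L|$. Define the calibrated game
\begin{equation}\label{eq:w}
w=L-\sum_{i\in I}\lambda_i\bigl(\cut(i,a)+\cut(i,b)\bigr)-\Bigl(\Lambda+4\sum_{i\in I}\lambda_i\Bigr)\cut(a,b).
\end{equation}
On both types, $w-L$ is constant. The maximum $\mu_s$ of $w$ on type $s$ therefore satisfies
\begin{equation}\label{eq:mu}
\mu_s=M_s+\kappa_s<-3\lambda_i\le w(\{i\})\qquad\text{for all }i\in I,
\end{equation}
with $\kappa_s$ known. Every other coalition is $T$ or $N\setminus T$ for some $T\subseteq I$. Adding a player $j$ to $T$ lowers both $w(T)$ and $w(N\setminus T)$ by at least $\lambda_j$. Hence
\begin{equation}\label{eq:mono}
\max\{w(T),w(N\setminus T)\}\le w(\{i\})=w(N\setminus\{i\})\le-1\qquad\text{for }i\in T\subseteq I.
\end{equation}

\emph{Its solution.} Let $t=(\mu_+-\mu_-)/2$, which is $D/2$ plus a known number. Let $x_a=t$, $x_b=-t$ and $x_i=0$ on $I$. The largest excess on either type is $(\mu_++\mu_-)/2$. On all other coalitions the excess equals $w$.

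Let $\by\ne\bzero$ satisfy $\by(N)=0$. If $\by$ vanishes on $I$, it is positive on one type, negative on the other and zero elsewhere, so $E_{\bx}(\by)=E_{\bx}(-\by)$. Otherwise, choose $i\in I$ with $y_i\ne0$ and $w(\{i\})$ as large as possible. By~\eqref{eq:mu} and~\eqref{eq:mono}, every $S$ with $\by(S)\ne0$ has excess at most $w(\{i\})$. This value is attained by $\{i\}$ and $N\setminus\{i\}$, on which $\by$ has opposite signs. By Lemma~\ref{lem:K}, $\bx$ is the prenucleolus. No excess is positive, so it is also the nucleolus. \qed
\end{proof}

\subsection{Fixing the payoffs by individual rationality}

With negative edges we can make the surplus so scarce that only $a$ and $b$ receive any of it. The next result includes the hardness of graph games from~\cite{GMPS14}.

\begin{proposition}\label{prop:ir}
If $\cone$ contains the negative edge and (I) fails, then $\Gamma$ has an encoding for the nucleolus.
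\end{proposition}
\begin{proof}
Take $u$ and $g_3$ from Lemma~\ref{lem:small}. For a large constant $C$, the game $g_4=g_3-Cz_3(z_1+z_2)\in\cone$ satisfies $g_4\le z_1z_2$, with equality when $z_3=0$, and $g_4(1,1,1)\le0$.

Use a single copy of the players $3,\dots,m$. Write $P_\pm=P_0+\ell_\pm+P_\pm(\bzero)$, where $P_0$ is the common quadratic part and $\ell_\pm$ is linear. Let
\[
P=P_0+z_a\ell_++z_b\ell_-,
\]
and let $\Lambda=O(\norm Q)$ be one plus the total absolute value of its coefficients. Add a player $o$. Obtain $w_0\in\cone$ from $P+5\Lambda z_az_b$ by replacing each monomial $cz_iz_j$ with $c>0$ by $c\,g_4(z_i,z_j,z_o)$. Then $w_0\le P+5\Lambda z_az_b$, with equality when $o$ is absent. Its maximum on type $\pm$ is $\mu_\pm=M_\pm-P_\pm(\bzero)\in[0,\Lambda]$.

The grand coalition of $w_0$ has a non-positive value of size $O(\Lambda)$. We can therefore add $O(1)$ positive multiples of $u$, on disjoint sets of new players, so that each has maximum at most $\Lambda$ and the resulting game $w$ has $w(N)=2\Lambda$. Let $U$ be the sum of the maxima of these copies. The game $w$ is zero-normalized. With $t=(\mu_+-\mu_-)/2$, define an imputation by
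\[
x_a=\Lambda+t,\qquad x_b=\Lambda-t,\qquad x_i=0\quad(i\ne a,b).
\]

An admissible $\by$ has $y_i\ge0$ for all $i\ne a,b$. If these coordinates all vanish, then $E_{\bx}(\by)=E_{\bx}(-\by)$ by the choice of $t$. Suppose instead that $y_i>0$ for some $i\ne a,b$. A coalition $S$ containing $a$ and $b$ has $\by(S)=-\by(N\setminus S)\le0$. All other coalitions have excess at most $U+\Lambda$, so $E_{\bx}(\by)\le U+\Lambda$. Now let $S$ consist of $a$, $b$ and a best coalition from each copy of $u$ that does not involve $i$. Then $\by(S)\le-y_i<0$ and
\[
d(S,\bx)\ge5\Lambda+(U-\Lambda)-2\Lambda>U+\Lambda .
\]
By Lemma~\ref{lem:K}, $\bx$ is the nucleolus. Finally, $t$ is $D/2$ plus a known number. \qed
\end{proof}

\subsection{Fixing the payoffs by symmetry}\label{sec:sym}

In the remaining cases we can neither tie players together nor hold them at their individual values. We instead represent a variable by a block of players, exactly one of whom joins a coalition of largest excess. The payoff of a block is decided by the coalitions that contain none or all of it, and we arrange that the hard instance cannot tell these two apart.

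\begin{proposition}\label{prop:sym}
If $\cone$ contains the negative edge and (P) fails, or if $\cone$ contains $-\maj$, then $\Gamma$ has an encoding for the prenucleolus. If $\cone$ contains $\maj$, then $\Gamma$ has an encoding for the nucleolus and for the prenucleolus.
\end{proposition}
\begin{proof}
Put $k=2$ in the case of the negative edge. In the case of $-\maj$, put $k=3$ and $g_2=-\maj$. We treat $\maj$ at the end.

\emph{Colourings.} We first construct a function $\Phi(\chi)=\sum_{i<j}K_{ij}[\chi_i=\chi_j]$ of colourings $\chi:V\to\mathbb Z_k$, where the bracket is an indicator, such that
\begin{equation}\label{eq:col}
\max_{\chi_1=\chi_2}\Phi-\max_{\chi_1\ne\chi_2}\Phi=D .
\end{equation}
For $k=2$, take $V=\{1,\dots,m\}$ and $K_{ij}=2J_{ij}$, so that $\Phi$ is $Q$ plus a constant. For $k=3$, add a vertex $m+1$ with $K_{i,m+1}=-3h_i$. If some vertices share the colour of $m+1$, moving all of them to either one of the other colours increases $\Phi$. The new colour can be chosen to preserve whether $\chi_1=\chi_2$. Both maxima thus use at most two colours on $\{1,\dots,m\}$, with a third on $m+1$, and~\eqref{eq:col} follows.

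\emph{Blocks.} For each $i\in V\cup\{a,b\}$ take a block of $k$ players $(i,c)$, $c\in\mathbb Z_k$. Here \emph{invariant} refers to the rotation $c\mapsto c+1$ of all blocks at once. For a coalition, put
\[
n_i=\sum_cz_{i,c},\qquad A_{ij}=\sum_cz_{i,c}z_{j,c}-\frac{n_in_j}{k}.
\]
Block $i$ is \emph{empty} if $n_i=0$ and \emph{full} if $n_i=k$. It is \emph{coloured} if $n_i=1$, in which case its one member defines $\chi_i$. If blocks $i$ and $j$ are coloured, then $A_{ij}=[\chi_i=\chi_j]-1/k$. If either is empty or full, then $A_{ij}=0$.

Call a coalition \emph{regular} if block $b$ is coloured and at most one block is not coloured. Call a function \emph{available} if, on regular coalitions, it differs by a constant from an invariant game in $\cone$. On these coalitions a product of distinct factors $n_i$ equals $1+\sum(n_i-1)$. Every multiple of such a product is therefore available.

We claim that $\pm A_{ij}$ is available for distinct $i,j\in V$. For $k=2$, sum the negative edges $-z_{i,c}z_{j,c'}$ over $c=c'$ to obtain $-A_{ij}$, and over $c\ne c'$ to obtain $A_{ij}$, in each case up to a multiple of $n_in_j$. For $k=3$, do the same with each edge $-zz'$ replaced by
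\[
z+z'-\sum_c\maj(z,z',z_{b,c})=(1-n_b)(z+z')+(2n_b-3)zz',
\]
which equals $-zz'$ when $n_b=1$. Next,
\[
\sum_{c,c'}g_2(z_{1,c},z_{2,c},z_{a,c'})=(\theta n_a+k\alpha_1)\Bigl(A_{12}+\frac{n_1n_2}k\Bigr)+\alpha_2n_1n_a+\alpha_3n_2n_a .
\]
Subtracting $(\theta+k\alpha_1)A_{12}$ shows that $\theta(n_a-1)A_{12}$ is available. Each game just constructed has weight $O(1)$ and involves at most four blocks.

Let $\gamma$ have the sign of $\theta$ and absolute value $1+\sum|K_{ij}|$. We obtain an invariant $L\in\cone$ of weight $O(\norm Q)$ such that, on regular coalitions,
\begin{equation}\label{eq:L}
L=\sum_{i<j}K_{ij}A_{ij}+\gamma(n_a-1)A_{12}+\text{a known constant}.
\end{equation}
Adding a multiple of $n_b$ makes $L(N)=0$. Let $1\le\Lambda=O(\norm Q)$ be a known bound on $|L|$.

\emph{The game.} Let $L_0$ and $L_k$ be the maxima of $L$ over the regular coalitions in which block $a$ is empty and full, respectively. By the size of $\gamma$, one is attained with $\chi_1=\chi_2$ and the other with $\chi_1\ne\chi_2$. Thus, by~\eqref{eq:col},
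\[
t:=(L_k-L_0)/k=(\operatorname{sign}\theta)D/k+\text{a known number}.
\]
Let $\bx$ equal $t$ on block $a$, $-t$ on block $b$ and $0$ elsewhere. Then $\bx(S)=t(n_a-n_b)$ and $|L(S)-\bx(S)|\le3\Lambda$ for all $S$.

On block $i$, let $H_i\in\cone$ be the cut between its two players if $k=2$, and $n_i-3\maj$ if $k=3$. Then $H_i$ is $1$ on a coloured block and $0$ on an empty or full block. It is $-1$ when $k=3$ and $n_i=2$. Define
\[
w=L+\sum_iW_iH_i .
\]
Here $W_i$, for $i\in V$, is a known number exceeding any change in $L$ caused by altering block $i$. These numbers can be chosen with sum $O(\norm Q)$. Further, $W_a=7\Lambda$ and $W_b=7\Lambda+\max_{i\ne b}W_i$. We have $w(N)=0=\bx(N)$. Moreover:
\begin{center}
$(\dagger)$\quad altering one block $i$ so that $H_i$ increases strictly increases the excess.
\end{center}

\emph{Its solution.} Let $\by\ne\bzero$ be invariant with $\by(N)=0$, and let $y_i$ be its value on block $i$. Then $\by(S)=\sum_iy_i(n_i-1)$. Let $S$ have the largest excess among coalitions with $\by(S)\ne0$. By Lemma~\ref{lem:K}, it suffices to find a coalition with at least the same excess on which $\by$ has the opposite sign.

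Some $j\ne b$ has $y_j\ne0$. Emptying block $j$ and colouring all others gives a non-zero value of $\by$ and an excess of at least $\sum_iW_i-W_j-3\Lambda$. If block $b$ is not coloured, the excess is at most $\sum_iW_i-W_b+3\Lambda$, which is smaller. So block $b$ is coloured in $S$.

Choose $i$ with $y_i(n_i-1)\ne0$ in $S$. All other blocks are coloured, since colouring them would otherwise increase the excess by $(\dagger)$ and leave $\by(S)\ne0$. Block $i$ is empty or full, since emptying it would otherwise do the same. If $i\in V$, switching block $i$ between empty and full reverses the sign of $\by(S)$ and, by~\eqref{eq:L}, preserves the excess. If $i=a$, the identity $L_0+t=L_k-(k-1)t$ gives the required coalition. Hence $\bx$ is the prenucleolus.

Finally, suppose that $\maj\in\cone$, and carry out the construction for the set $\{-\maj\}$. The game $w$ is constant-sum, so $-w=w^*$ belongs to $\cone$ and has prenucleolus $-\bx$. Applying $(\dagger)$ to the empty coalition shows that every singleton has positive excess at $\bx$ in $w$. Thus $-\bx$ is an imputation of $-w$ and is also its nucleolus. \qed
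\end{proof}

\subsection{Completing the classification}\label{sec:complete}

\begin{proof}[of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:easy} and~\ref{lem:enc}, it remains to find an encoding in each hard case.

(a) Suppose that (C) and (P) fail. If $\cone$ contains the positive edge, use Proposition~\ref{prop:pos}. Otherwise it contains the negative edge, $\maj$ or $-\maj$ by Lemma~\ref{lem:small}(e), and we use Proposition~\ref{prop:sym}.

(b) Suppose that (C), (P$^+$) and (I) fail. If $\cone$ contains the negative edge, use Proposition~\ref{prop:ir}. Otherwise $f(A)+f(R\setminus A)\le f(R)$ for all $f\in\Gamma$ and all $A$. By~\eqref{eq:ps}, every PS game in $\Gamma$ then has a non-empty core, so (P) fails too. If $\cone$ contains the positive edge, use Proposition~\ref{prop:pos}. If it does not, it contains $\maj$ by Lemma~\ref{lem:small}(e), and we use Proposition~\ref{prop:sym}. \qed
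\end{proof}

The theorem also classifies every infinite class that is closed under non-negative combinations and placements. If the whole class satisfies one of the relevant conditions, Lemma~\ref{lem:easy} applies, given evaluations of $v$. Otherwise at most three of its games witness the failures, and they form a hard set $\Gamma$ whose sums stay in the class.

\begin{corollary}
Verifying the nucleolus and verifying the prenucleolus are both $\Delta_2^p$-complete for:
\begin{itemize}
\item[(a)] $\{f,z_1z_2z_3\}$-games, where $f$ is any non-convex game;
\item[(b)] sums of three-player majority games;
\item[(c)] linear production games~\cite{Owe75}, flow games in which a player may own several arcs~\cite{KZ82}, and coalitional skill games with weighted tasks~\cite{BPR13}.
\end{itemize}
\end{corollary}
\begin{proof}
Parts (a) and (b) follow from Example~\ref{ex}. The classes in (c) have polynomial-time characteristic functions, so the upper bound in Appendix~A applies. Each of them represents any sum of glove games, using separate resources, arcs or skills for each term. A term becomes a product made from two resources, an arc followed by two parallel arcs, or a task requiring two skills. \qed
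\end{proof}

\noindent\textbf{Remark}: Sums and placements of exact games are exact, and non-convex exact games exist~\cite{Sch72}. Part (a) thus gives $\Delta_2^p$-completeness even on exact games. Also, unless $\mathrm{NP}=\mathrm{coNP}$, no hard case has short certificates that can be checked in polynomial time. No further simplification of the Kohlberg criterion can then turn its list of coalitions into such a certificate.

\subsection{Finding a point in the least core}\label{sec:lc}

In the constructions above, the hard instance appears only at a late level of the Kohlberg criterion. We now move it to the first level. With positive edges, we do this by splitting $a$ into many players whose singletons and complements together force a large transfer to $b$.

\begin{theorem}\label{thm:lc}
If $\Gamma$ satisfies (C) or (P), a point in the least core of a $\Gamma$-game can be found in polynomial time. Otherwise this is NP-hard.
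\end{theorem}
\begin{proof}
The prenucleolus lies in the least core, which gives the first claim. Suppose that (C) and (P) fail.

\emph{Case 1: $\cone$ does not contain the positive edge.} After applying $*$ if necessary, the construction of Section~\ref{sec:sym} applies with $k=2$ or $k=3$. Remove the term $W_aH_a$ and keep the vector $\bx$. By $(\dagger)$, all blocks other than $a$ are coloured in a coalition of largest excess. For a fixed colouring, the excess is affine in $n_a$ by~\eqref{eq:L}. By the choice of $t$, its maximum $\epsilon$ is attained both with $n_a=0$ and with $n_a=k$.

Take any point in the least core and average it over the rotations. The result $\bx'$ is again in the least core. If its value on block $a$ is $t'$, then $\bx'(S)=t'(n_a-1)$ whenever the other blocks are coloured. The two maximizers above therefore have excesses $\epsilon+(t'-t)$ and $\epsilon-(k-1)(t'-t)$ at $\bx'$. Neither can exceed $\epsilon$. Hence $t'=t$, and we recover $D$.

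\emph{Case 2: $\cone$ contains the positive edge.} The operation $*$ preserves our assumptions and reverses the sign of $\theta$, so assume $\theta<0$. Scaling $g_2$ and adding positive edges shows that, for some constant $C\ge0$,
\begin{equation}\label{eq:bat}
\maj-C\bigl(\cut(1,2)+\cut(1,3)+\cut(2,3)\bigr)\in\cone .
\end{equation}
Deciding whether $M_+>M$ for a given $M$ is NP-hard even for polynomially bounded integer data, since it includes the maximum cut problem.

Take the game $w$ of~\eqref{eq:w}, after increasing the $\lambda_i$ so that $w(\{i\})$ has the same value $-\lambda\le-1$ for all $i\in I$. By~\eqref{eq:mu} and~\eqref{eq:mono}, $w\le-\lambda$ on all proper coalitions. Put $\tau=-\lambda-\kappa_+-M$. Then $M_+>M$ if and only if $\mu_++\tau>-\lambda$. This is impossible for $\tau\le0$, so assume $\tau>0$.

Let $B$ be a known integer of polynomial size that bounds $\tau$ and $|w|$. Replace $a$ by a set $A$ of $q=\lceil(6C+24)B\rceil$ players, and write $n_A=|S\cap A|$. Let $\psi$ be the average of $\maj$ over the triples in $A$, and let $\varphi=n_A(q-n_A)/(q-1)$. Define
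\[
w'=w\big|_{z_a=n_A/q}+\tau(\psi-z_b)-\Bigl(\lambda+\frac{w(\{a\})}q\Bigr)\varphi .
\]
The first term is an average of $q$ placements of $w$. The average cut over pairs in $A$ is $2\varphi/q$, so $\cone$ contains $-\varphi$ and, by~\eqref{eq:bat}, $\psi-6C\varphi/q$. The choice of $q$ now gives $w'\in\cone$. Since $w$ is calibrated, and $\psi$ is $0$ for $n_A\le1$ and $1$ for $n_A\ge q-1$, we have $w'(N)=0$ and
\begin{equation}\label{eq:pin}
w'(\{i\})=w'(N\setminus\{i\})=-\lambda\qquad\text{for every player }i\ne b .
\end{equation}

On coalitions that do not split $A$, the game $w'$ equals $w+\tau(z_a-z_b)$. Suppose that $S$ splits $A$. Put $j=\min\{n_A,q-n_A\}$, and obtain $S^\circ$ by adding or removing $j$ members of $A$ so that $A$ is no longer split. Each such change alters $w'+\lambda\varphi$ by at most $(2B+3B+B)/q\le\lambda/4$. Hence
\[
w'(S)\le w'(S^\circ)-\lambda\Bigl(\frac{j(q-j)}{q-1}-\frac j4\Bigr).
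\]
The bracket is positive for $j=1$. It is at least $1$ for $2\le j\le q/2$, by concavity and $q\ge8$. So $w'(S)\le w'(S^\circ)$ always holds. If $S^\circ\in\{\emptyset,N\}$, we also have $w'(S)\le-\lambda$, using~\eqref{eq:pin} for $j=1$.

It follows that a proper coalition with $w'>-\lambda$ exists if and only if $\mu_++\tau>-\lambda$, and that every such coalition omits $b$. If there is none, then~\eqref{eq:pin} shows that the least core is $\{\bzero\}$. If there is one, a small transfer from $b$ to every other player lowers the largest proper excess at $\bzero$, so $\bzero$ is not in the least core. Any point in the least core therefore decides whether $M_+>M$. \qed
\end{proof}

\subsection{Keeping the roles distinct}\label{sec:distinct}

So far a player could take several roles in one venture. For games with non-empty cores, forbidding this creates two more easy cases, in both of which the core is a single point.

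\begin{theorem}
Suppose that every game in $\Gamma$ has a non-empty core, and allow only injective placements. The nucleolus can be computed in polynomial time if (C) or (P) holds, or if one of the identities
\[
f(R)=\sum_{i\in R}f(\{i\}),\qquad f(R)=\sum_{i\in R}\bigl(f(R)-f(R\setminus\{i\})\bigr)
\]
holds throughout $\Gamma$. Otherwise verifying it is $\Delta_2^p$-complete, and Theorem~\ref{thm:main}(c) applies.
\end{theorem}
\begin{proof}
Sums and injective placements preserve both identities and the non-emptiness of the core. Every core point satisfies $v(\{i\})\le x_i\le v(N)-v(N\setminus\{i\})$. Each identity forces one of these bounds to be attained for all $i$, which determines the nucleolus.

For hardness, subtract a core point from each $f\in\Gamma$, so that $f\le0$ and $f(R)=0$. Since both identities fail, there are $f,f'\in\Gamma$ with $f(\{i\})<0$ and $f'(R'\setminus\{j\})<0$ for some roles $i,j$, where $R'$ is the role set of $f'$. In particular, $\cone$ contains the positive edge. Let $r$ be the largest number of roles in $\Gamma$, and let $Z$ be the sum of all injective placements of $f$ and $f'$ on $2r$ players. Then $Z$ vanishes on the empty and grand coalitions. It is negative on every proper $S$: use a placement of $f$ if $|S|\le r$, and one of $f'$ otherwise.

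Take $w$ and $\bx$ from Proposition~\ref{prop:pos}, and replace every player by a class of $2r$ copies. Replace each placement $\pi$ by the average of all injective placements that send each role $e$ to a copy of $\pi(e)$. Divide the additive part and $\bx$ equally among the copies. On each class, add a multiple of $Z$ so large that, whenever a coalition splits the class, both emptying and filling it strictly increase the excess. Each term of $w$ involves at most $r$ players and $|t|=O(\norm Q)$, so known multiples with sum $O(\norm Q)$ suffice.

The new game and vector are invariant under permutations within classes. Let $\by$ be admissible and constant on classes. A split class can always be emptied or filled without decreasing $\by(S)$. Hence $E_{\bx}(\by)$ is attained on a union of classes, where the excess is the same as in $w$. By Lemma~\ref{lem:K}, the divided vector is the prenucleolus, and thus the nucleolus. This is an encoding with injective placements, and Lemma~\ref{lem:enc} applies. \qed
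\end{proof}

\section{Conclusion}

We have determined when the nucleolus can be verified efficiently in classes of games that are closed under adding ventures and merging players. Unless $\mathrm P=\mathrm{NP}$, this is possible only when the games are convex or the solution is given by a linear formula, and then it can be computed efficiently as well. In all other cases verification is $\Delta_2^p$-complete. Efficient algorithms for other games must exploit a restriction that these operations destroy, such as each player owning a single vertex or arc. Our results do not classify such restricted families in general. In particular, the case of injective placements of games with empty cores remains open.

\section*{Appendix A: Proof of Lemma~\ref{lem:enc}}

\emph{Upper bounds.} Greco et al.~\cite{GMPS14} prove that the nucleolus can be computed in $\mathrm{FP}^{\mathrm{NP}}$ whenever $v(S)$ can be computed in polynomial time from the description of the game. To obtain the prenucleolus, lower the value of every proper coalition by twice an upper bound on $|v|$. This leaves the prenucleolus unchanged and puts equal division in the core, so the prenucleolus becomes the nucleolus. Both verification problems are therefore in $\Delta_2^p$.

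\emph{Lower bounds.} Remove the additive part of the game $w$ produced by an encoding, and translate $\bp$ accordingly. This gives a $\Gamma$-game $v$ with $O(m)$ players and $\max|v|=O(\norm Q)$. Its solution equals $\bp$ if and only if $D=0$. The solution determines $D$, and an approximation within $\varepsilon\max|v|$ determines $D$ within $O(\varepsilon\norm Q)$. It thus suffices to prove the corresponding hardness results for $D$.

Let $F_1,F_2$ be multilinear polynomials of degree at most two in disjoint sets $V_1,V_2$ of $\pm1$ variables. We construct $Q$ with $D=\max F_1-\max F_2$. Take new variables $\sigma_1,\sigma_2$. Obtain $\tilde F_j$ from $F_j$ by dropping the constant and multiplying the linear terms by $\sigma_1$. Let $c_i$ be the total absolute coefficient of the monomials containing $\sigma_i$, and put
\[
Q=\tilde F_1+\tilde F_2+\sum_{i\in V_2}c_i\sigma_i(\sigma_1+\sigma_2)+\sum_{i\in V_1}c_i\sigma_i(\sigma_1-\sigma_2)+c\,\sigma_1\sigma_2 .
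\]
We may assume $\sigma_1=1$. If $\sigma_2=1$, it is optimal to set all of $V_2$ to $1$, so $M_+=\max F_1+c+\kappa_1$ for an easily computed $\kappa_1$. Likewise $M_-=\max F_2-c+\kappa_2$. Choose $c=(\kappa_2-\kappa_1)/2$. Then $D$ is as required, and $\norm Q$ is at most a constant times the number of variables plus the total absolute coefficient of $F_1$ and $F_2$. An affine substitution allows us to use $0/1$ variables for $F_1,F_2$ below.

By Krentel~\cite{Kre88}, computing the largest integer output of a Boolean circuit is $\mathrm{FP}^{\mathrm{NP}}$-complete under metric reductions, and deciding whether it is odd is $\Delta_2^p$-complete. Given a circuit with $\ell$ output bits, introduce a variable for each input and each AND gate, and write negation as $1-z$. Rosenberg's penalty $zz'-2(z+z')z''+3z''$~\cite{Ros75} is $0$ if $z''=zz'$ and at least $1$ otherwise. The output minus $2^\ell$ times the sum of the gate penalties is a quadratic polynomial $F_1$ with the same maximum as the circuit. Taking $F_2=0$ shows that computing $D$ is $\mathrm{FP}^{\mathrm{NP}}$-hard. Taking $F_2$ from the same circuit with its last output bit forced to $1$ gives $D=0$ exactly when the maximum is odd.

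For approximation, let $F_1$ count the cut edges in a graph without isolated vertices, and let $F_2=0$. Then $D$ is the maximum cut and $\norm Q=O(D)$. The maximum cut is NP-hard to approximate within some constant factor greater than $1$~\cite{Has01}, which gives the claim for a small enough $\varepsilon$.

Finally, for a graph with edge set $E$, the maximum of $F_1=\sum_iz_i-2\sum_{ij\in E}z_iz_j$ is its independence number. We can find this number by testing $D=0$ with $F_2$ equal to each of its possible values. Under the exponential time hypothesis, the independence number cannot be computed in time subexponential in the number of vertices~\cite{IPZ01}. \qed

\end{document}
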